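# The optimal cost of independent chains, importance sampling and rejection sampling with adapted proposals, for smooth strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained by adapting an independent proposal distribution in high dimension. The target is any strongly log-concave and log-smooth density on $R^d$ with known mode and condition number at most a fixed $K>1$. The proposal may be any density, chosen by any method. Cost is the worst-case number of evaluations of the unnormalized log density and its gradient; other computation is not counted. Accuracy is fixed, and is assessed conditionally on the proposal. We show that after optimal use of $d^k$ evaluations, $4\le k\le c\sqrt d$, the independent Metropolis–Hastings chain and importance sampling need $\exp\{\Theta(d/k^2)\}$ proposals. The smallest total cost of adaptation and sampling is $\exp\{\Theta(d^{1/3}(\log d)^{2/3})\}$, and $\Theta(\log d)$ updates of the proposal are necessary and sufficient to reach this order. For rejection sampling the smallest total cost is $\exp\{\Theta(d)\}$.

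*Key words:* Adaptive algorithms, importance sampling, independent chain, log-concave density, query complexity, rejection sampling, transport map.

## 1 Introduction

Let $\pi$ be a density on $R^d$ that can be evaluated up to a constant factor. Suppose we wish to sample from $\pi$, or to estimate $\mu=E_\pi h(X)$, using independent draws $Y^1,Y^2,\ldots$ from a proposal density $p$. Put $w=\pi/p$, and let $w^*$ be the essential supremum of $w$. Gåsemyr (2002) places the standard methods in one framework, in which each $Y^i$ receives a weight $W^i$ and

$$\hat\mu_n=\sum_{i=1}^n h(Y^i)W^i\Big/\sum_{i=1}^n W^i. \tag{1}$$

**Example 1.** The independent chain (IC) starts at $X^1=Y^1$. At step $i$ it moves to $Y^i$ with probability $\min(1,w(Y^i)/w(X^{i-1}))$, and $W^i$ is the time it spends there. Its geometric rate of convergence is $1-1/w^*$ (Liu (1996)).

**Example 2.** Importance sampling (IS) uses $W^i=w(Y^i)$. The self regenerative chains of Sahu and Zhigljavsky (2003) and Gåsemyr (2002) use integer weights with $E(W^i|Y^i)=\kappa w(Y^i)$. Rejection sampling is one of these, and needs on average at least $w^*$ proposals per sample.

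Gåsemyr (2002) identifies the evaluation of $\pi$ as the main expense in these methods, and the difficulty of finding a good $p$ as their main limitation. The remedies he discusses are screening by a cheap surrogate density, and adaptation, which raises the questions of how and when to update $p$. Adaptation has since been developed much further, lately with neural networks as proposals; see Holden, Hauge and Holden (2009) and Gabrié, Rotskoff and Vanden-Eijnden (2022). Experiments show that performance still deteriorates with the dimension (Grenioux et al. (2023)). They cannot tell whether a richer family or better training would remove the problem.

We settle this for the usual benchmark class in sampling theory, the smooth strongly log-concave densities with bounded condition number and known mode. We allow every proposal and every method of adaptation, and charge only for evaluations of the target and its gradient. For fixed accuracy, the logarithm of the optimal worst-case cost of the IC and of IS turns out to be of exact order

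$$a(d)=d^{1/3}(\log d)^{2/3}. \tag{2}$$

So no adaptation brings these methods near local algorithms, whose cost on this class is polynomial (Dalalyan (2017); see OpenAI (2026) for a subpolynomial bound when the condition number is 2). Adaptation does, however, remove the exponential dependence on $d$. For rejection sampling it does not. Thus $w^*$, which makes rejection sampling and the IC look equally fast, gives a very misleading comparison in high dimension.

For a given $p$, the number of proposals required is known to be roughly $\exp KL(\pi|p)$ when $\log w$ is concentrated. See Chatterjee and Diaconis (2018) for IS and Brown (2026) for the IC. Our question is how good $p$ can be made. Achddou et al. (2019) give minimax rates for adaptive rejection sampling in fixed dimension. In high dimension the closest work we know is Bizeul and Klartag (2025), who use polynomials of low degree to obtain sharp entropy and regression bounds for Lipschitz functions in Gaussian space. Polynomial approximation is also used for learning densities and scores in arXiv:2612.27425. Lower bounds for random, noisy observations do not apply to our problem, since our algorithms choose their evaluation points and receive exact real numbers.

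Section 2 states the main theorem. Section 3 constructs an optimal adaptive scheme, and section 4 contains the lower bounds. These are combined in section 5, which also treats algorithms that never stop adapting. Section 6 discusses the scope of the results.

Some notation is needed first. Fix $K>1$. Let $\mathcal C$ be the class of densities $\pi\propto e^{-V}$ on $R^d$ such that $V(0)=0$, $\nabla V(0)=0$ and

$$I\le\nabla^2V\le KI. \tag{3}$$

Hessian bounds are meant in the sense of convexity, so (3) says that $V-|x|^2/2$ and $K|x|^2/2-V$ are convex. An *evaluation* at $x$ returns $V(x)$ and $\nabla V(x)$. We write $\gamma$ for the standard normal density on $R^d$, and $Z$ for a variable with this density.

**Definition 1** *A scheme with $Q$ evaluations and $r$ updates is a measurable, possibly randomized procedure which makes at most $Q$ evaluations, in at most $r$ batches, and returns a probability density $p$. The points of a batch may depend in any way on the results of earlier batches. If $r$ is not mentioned, or $r=\infty$, the number of batches is unrestricted.*

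All proofs are given in the text. The main work is in section 4.1, which can be read independently of section 3.

## 2 The cost of sampling with an independent proposal

For fixed $p$, define the errors

$$e_n^{IC}(\pi,p)=\sup_A|P(X^n\in A)-\pi(A)|,\qquad e_n^{IS}(\pi,p)=\sup_{|h|\le1}E|\hat\mu_n-\mu|,$$

where $\hat\mu_n$ uses the importance weights. Let $e_n$ be either of them, and fix $\varepsilon\in(0,1)$. A scheme is *$n$-accurate* if

$$E\,e_n(\pi,p)\le\varepsilon\quad\text{for all }\pi\in\mathcal C, \tag{4}$$

the expectation being over the $p$ returned by the scheme. The error must be computed given $p$. Otherwise any algorithm could pose as an independent sampler, by producing a draw from $\pi$ and concentrating $p$ around it.

**Theorem 1** *There are positive constants $c,C,d_0$, depending only on $K$ and $\varepsilon$, such that the following holds for $d\ge d_0$, for both choices of $e_n$.*

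- *(i) Let $k$ be an integer with $4\le k\le c\sqrt d$. Let $n_k$ be the least $n$ for which some scheme with $d^k$ evaluations is $n$-accurate. Then*
$$c\,d/k^2\le\log n_k\le C\,d/k^2 .$$

- *(ii) For $0\le r\le\infty$, let $N_r$ be the least value of $Q+n$ for which some scheme with $Q$ evaluations and $r$ updates is $n$-accurate. Then*
$$c\,\big(a(d)+d\,e^{-Cr}\big)\le\log N_r\le C\,\big(a(d)+d\,e^{-cr}\big).$$

- *(iii) Let $N^{RS}$ be the least value of $Q+n$ for which some scheme with $Q$ evaluations has $P(w^*\le n)\ge1/2$ for all $\pi\in\mathcal C$. Then*
$$c\,d\le\log N^{RS}\le C\,d .$$

By (ii), a bounded number of updates leaves the cost exponential in $d$, and the order $a(d)$ requires a number of updates of order $\log d$.

The proof is completed in section 5. It rests on the following facts about a fixed proposal, which are known in substance; see Liu (1996), Chatterjee and Diaconis (2018) and Deligiannidis et al. (2024). Define the overlap

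$$O_M(\pi,p)=\int\min(\pi,Mp),$$

which increases with $M$.

**Proposition 1** *Let $\pi\in\mathcal C$ and let $p$ be any density. Then $e_n(\pi,p)\ge1-O_n(\pi,p)$. Moreover, if $M>1$ and $\delta=(KL(\pi|p)+1)/\log M$, then*

$$e_n^{IC}\le2\delta+e^{-(n-1)/(2M)},\qquad e_n^{IS}\le4\delta+2\sqrt{M/n}. \tag{5}$$

Proof: A variable selected in any way from $Y^1,\ldots,Y^n$ has density at most $np$. Its total variation distance from $\pi$ is therefore at least $1-O_n$. This applies to $X^n$. It also applies to a variable $Y$ selected with probabilities proportional to the weights, for which $Eh(Y)=E\hat\mu_n$. The lower bound follows.

For (5) we may assume $\delta\le1/2$. Since $E_\pi(\log w)_-\le1$, Markov's inequality gives $\pi(w>M)\le\delta$, and hence $p(w>M)\le\delta$.

Run a second IC from stationarity, with the same proposals and the same uniform variables $U^i$. With probability at least $1-2\delta$ both chains start in $\{w\le M\}$. They then stay in this set until they meet, because a proposal with $w>M$ is accepted by both. Both also accept whenever $U^i\le w(Y^i)/M$, which has probability at least $(1-\delta)/M$. This proves the first inequality.

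For the second, let $I(h)=n^{-1}\sum_iw(Y^i)h(Y^i)$. Splitting according to whether $w\le M$ gives $E|I(h)-\mu|\le\sqrt{M/n}+2\delta$. Finally, $|\hat\mu_n-\mu|\le|I(h)-\mu|+|I(1)-1|$. •

## 3 An optimal adaptive scheme

We represent proposals as images of $\gamma$ under transport maps, following El Moselhy and Marzouk (2012). The resulting fitting problem is convex for log-concave targets (Kim et al. (2013)), and Jiang, Chewi and Pooladian (2023) use projected gradient steps on such maps for product approximations. The point here is that in a Gaussian Sobolev norm the problem is well conditioned, and its gradient is determined to within $K\sqrt d/m$ by Hermite coefficients of degree at most $m$.

### 3.1 Proposals as transport maps

Let $\mathcal H$ be the Hilbert space of weakly differentiable maps $T:R^d\to R^d$ with

$$\|T\|^2=E|T(Z)|^2+E\|DT(Z)\|_{HS}^2<\infty .$$

If $T=\sum_\nu T_\nu\phi_\nu$ is the expansion in orthonormal Hermite polynomials, then $\|T\|^2=\sum_\nu(1+|\nu|)|T_\nu|^2$.

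Let $\mathcal T$ consist of those $T\in\mathcal H$ for which $E|T(Z)|^2\le d$ and, almost everywhere, $DT$ is symmetric with $K^{-1/2}I\le DT\le I$. This set is closed and convex. Each member is the gradient of a strongly convex function and is a bi-Lipschitz bijection. So $T(Z)$ has a density $p_T$, given by $p_T(T(z))=\gamma(z)/\det DT(z)$.

We use the contraction theorem of Caffarelli (2000): if $\nabla^2V_1\le k_1I$ and $\nabla^2V_2\ge k_2I$, with $k_1,k_2>0$, then the gradient of a convex function which transports the density $e^{-V_1}$ to the density $e^{-V_2}$ is $\sqrt{k_1/k_2}$-Lipschitz. Let $T_\pi$ be this map from $\gamma$ to $\pi\in\mathcal C$. Apply the theorem to $T_\pi$ and to its inverse, and note that $E_\pi|X|^2\le E_\pi X\cdot\nabla V(X)=d$. It follows that $T_\pi\in\mathcal T$.

Define $J(T)=E[V(T(Z))-\log\det DT(Z)]$, and define $J'(T)\in\mathcal H$ by

$$\langle J'(T),\Delta\rangle=E[\nabla V(T)\cdot\Delta]-E\,\mathrm{tr}\big((DT)^{-1}D\Delta\big),\qquad\Delta\in\mathcal H. \tag{6}$$

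**Lemma 1** *For $\pi\in\mathcal C$ and $T\in\mathcal T$,*

$$KL(p_T|\pi)\le(K/2)\|T-T_\pi\|^2, \tag{7}$$

$$\|T-K^{-2}J'(T)-T_\pi\|\le\big(1-1/(2K^2)\big)\|T-T_\pi\|. \tag{8}$$

Proof: Let $A,B$ be symmetric matrices with $K^{-1/2}I\le A\le I$. The second derivative of $-\log\det$ at $A$ in direction $B$ is $\mathrm{tr}(A^{-1}BA^{-1}B)$, which lies between $\|B\|_{HS}^2$ and $K\|B\|_{HS}^2$. With (3), this gives for $S,T\in\mathcal T$

$$\tfrac12\|S-T\|^2\le J(S)-J(T)-\langle J'(T),S-T\rangle\le\tfrac K2\|S-T\|^2. \tag{9}$$

Both $\nabla V$ and matrix inversion on the stated set are $K$-Lipschitz. Hence also $\|J'(S)-J'(T)\|\le K\|S-T\|$.

If $\Delta$ is Lipschitz with compact support, so is $\psi=\Delta\circ T_\pi^{-1}$. Integration by parts gives

$$\langle J'(T_\pi),\Delta\rangle=E_\pi[\nabla V\cdot\psi-\mathrm{div}\,\psi]=0.$$

Such $\Delta$ are dense in $\mathcal H$, so $J'(T_\pi)=0$. A change of variables gives $KL(p_T|\pi)=J(T)-J(T_\pi)$, and (7) follows from (9).

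Adding the left inequality in (9) to its counterpart with the two maps interchanged gives $\langle J'(T),T-T_\pi\rangle\ge\|T-T_\pi\|^2$. The square of the left side of (8) is therefore at most $(1-2K^{-2}+K^{-2})\|T-T_\pi\|^2$. •

### 3.2 The scheme and its accuracy

Only the first term of (6) involves the target. The element of $\mathcal H$ that represents it is

$$\sum_\nu(1+|\nu|)^{-1}c_\nu\phi_\nu,\qquad c_\nu=E[\nabla V(T(Z))\phi_\nu(Z)]. \tag{10}$$

Fix a degree $m$, and let $T_0$ be the identity. For $j=0,\ldots,r-1$, do the following.

1. Draw $d^{m+2}$ independent proposals $T_j(Z^i)$, and evaluate the target at them.
2. Estimate $J'(T_j)$ by $\hat J_j$, obtained by replacing $c_\nu$ by its sample mean if $|\nu|\le m$, and by $0$ otherwise.
3. Let $T_{j+1}$ be the projection of $T_j-K^{-2}\hat J_j$ onto $\mathcal T$.

Finally return a $p\in\mathcal C$ for which $\|T_p-T_r\|$ is within 1 of its infimum over $\mathcal C$. Since $\mathcal H$ is separable, $p$ can be chosen measurably from a fixed countable family. This step uses no evaluations.

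**Theorem 2** *Let $d\ge20$ and $1\le m\le\sqrt d$. The scheme makes $rd^{m+2}$ evaluations and $r$ updates, and for every $\pi\in\mathcal C$*

$$E\,KL(\pi|p)\le40K\,d\,e^{-r/K^2}+65K^3d/m^2. \tag{11}$$

Proof: Let $T\in\mathcal T$. The map $\nabla V\circ T$ is $K$-Lipschitz, so $\sum_\nu|\nu||c_\nu|^2\le K^2d$. The part of (10) that is discarded thus has squared norm

$$\sum_{|\nu|>m}|c_\nu|^2/(1+|\nu|)\le K^2d/m^2 .$$

Next, $|T(0)|\le E|T(Z)|+E|Z|\le2\sqrt d$, so $|\nabla V(T(z))|\le K(2\sqrt d+|z|)$. Since $E|Z|^2\phi_\nu(Z)^2=d+2|\nu|$, we get

$$E|\nabla V(T(Z))|^2\phi_\nu(Z)^2\le10K^2d(1+|\nu|).$$

There are at most $2d^m$ indices with $|\nu|\le m$. The sampling error therefore has expected squared norm at most $20K^2/d\le K^2d/m^2$. The two errors are orthogonal, so $E\|\hat J_j-J'(T_j)\|^2\le2K^2d/m^2$.

Put $\delta_j^2=E\|T_j-T_\pi\|^2$. Projection onto $\mathcal T$ does not increase the distance to $T_\pi$, so (8) gives

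$$\delta_{j+1}\le\big(1-1/(2K^2)\big)\delta_j+\sqrt{2d}/(Km).$$

As $\delta_0^2\le5d$, we obtain $\delta_r^2\le10d\,e^{-r/K^2}+16K^2d/m^2$.

By the choice of $p$, $\|T_p-T_\pi\|\le2\|T_r-T_\pi\|+1$. Since $p\in\mathcal C$, we may apply (7) with $p$ as the target and $T_\pi$ as the map. This gives $E\,KL(\pi|p)\le K(4\delta_r^2+1)$, and (11) follows. •

## 4 Limits to adaptation

We construct potentials with $V(0)=0$, $\nabla V(0)=0$ and

$$(1-C_0\eta)I\le\nabla^2V\le(1+C_0\eta)I, \tag{12}$$

where $C_0$ is universal. We fix $\eta>0$ below a sufficiently small universal constant, and such that $1+C_0\eta\le K(1-C_0\eta)$. One fixed dilation of $R^d$ takes all these targets into $\mathcal C$. It changes neither overlaps, nor $w^*$, nor the numbers of evaluations and updates, so we ignore it. In the proofs of this section $C$ denotes universal constants, and "large $d$" may depend on $K$ only.

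### 4.1 The number of evaluations

**Theorem 3** *There is a $c_1=c_1(K)>0$ such that the following holds for large $d$. Let $k$ be an integer with $1\le k\le\sqrt d/56$, and put $M_k=\exp(c_1d/k^2)$. For every scheme with $d^k$ evaluations there is a $\pi\in\mathcal C$ with*

$$E\,O_{M_k}(\pi,p)\le2/M_k+17/d. \tag{13}$$

The proof has three steps. We perturb the normal potential by a random field of high degree, which has small curvature at almost all points. We then replace it by a nearby potential which satisfies (12) everywhere, and for which an exact evaluation has at most $e^{d^3}$ possible outcomes. A scheme can then return only finitely many proposals, and a maximal inequality shows that all of them are poor.

Put $m=4k+24$, so that $2m\le\sqrt d$. Let $g_j\in(R^d)^{\otimes j}$, $j\ge0$, have independent standard normal entries, and define

$$\xi(y)=e^{-|y|^2/2}\sum_{j\ge0}\langle g_j,y^{\otimes j}\rangle/\sqrt{j!}\,.$$

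This is a smooth stationary Gaussian field with covariance $e^{-|y-y'|^2/2}$. Let $\xi_m$ be the same expression with the sum restricted to $m\le j\le32m$. The field $\xi$ and its first and second directional derivatives have variances $1,1,3$. Those of $\xi_m$ are no larger, since $\xi-\xi_m$ is independent of $\xi_m$. For a differentiable $F$, put

$$R_z(F)=\sup_{y\ne z}|F(y)-F(z)-\nabla F(z)\cdot(y-z)|/|y-z|^2 .$$

**Lemma 2** *There is a universal $C_1\ge1$ such that $P(R_z(\xi_m)>C_1\sqrt d)\le e^{-d}$ for every $z$.*

Proof: We use the Sudakov–Fernique and Borell inequalities; see Adler and Taylor (2007), chapter 2. Let $L_j=\sup_{|u|=1}|\langle g_j,u^{\otimes j}\rangle|$. For unit vectors, $|u^{\otimes j}-u'^{\otimes j}|^2\le j|u-u'|^2$. Comparison with the process $\sqrt j\,Z\cdot u$ gives $EL_j\le1+2\sqrt{jd}$, and Gaussian concentration gives $E(L_j-EL_j)^4\le C$. Hence $L=\sup_jL_j/\sqrt{j+1}$ satisfies

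$$EL\le3\sqrt d+\Big(\sum_jC/(j+1)^2\Big)^{1/4}\le C\sqrt d .$$

We claim that $R_0(\xi)\le CL$. Note that $\xi(0)=g_0$ and $\nabla\xi(0)=g_1$, and write $t=|y|$. For $t\le1$,

$$|\xi(y)-g_0-g_1\cdot y|\le t^2(L_0+L_1)/2+t^2\sum_{j\ge2}L_j/\sqrt{j!}\le CLt^2 .$$

For $t\ge1$ we have $|\xi(y)|\le L\sum_j\sqrt{(j+1)P_j}$, where $P_j=e^{-t^2}t^{2j}/j!$. By the Cauchy–Schwarz inequality the terms with $j\le8t^2$ add up to at most $9t^2$. The others have a bounded sum, since there $P_j\le(e/8)^j$. Also $|g_0+g_1\cdot y|\le CLt^2$, and the claim follows.

Now $R_z$ is a seminorm, and $\xi_m$ is a conditional expectation of $\xi$. Jensen's inequality and stationarity give

$$ER_z(\xi_m)\le ER_z(\xi)=ER_0(\xi)\le C\sqrt d.$$

By Taylor's formula, $R_z(\xi_m)$ is a supremum of centred Gaussian variables of variance at most $3/4$. By Borell's inequality it exceeds its mean by $2\sqrt d$ with probability at most $e^{-d}$. •

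Put $\lambda=\eta\sqrt d/(16C_1m)$. With $y=\sqrt{8m/d}\;x$, define

$$v(x)=\lambda^2E\xi_m(y)^2,\qquad H(x)=\lambda\xi_m(y)+v(x)/2,\qquad f(x)=e^{-H(x)}. \tag{14}$$

Then $Ef(x)=1$, $H(0)=0$ and $\nabla H(0)=0$. Call $x$ *good* if $|x|\le d$ and $R_x(H)\le\eta$.

The second directional derivatives of $v$ are bounded in absolute value by $(2+2\sqrt3)\,8m\lambda^2/d$. So $R_x(v/2)\le12m\lambda^2/d\le\eta/2$. Also $\lambda(8m/d)C_1\sqrt d=\eta/2$. Lemma 2 therefore gives

$$P(x\text{ is not good})\le e^{-d}\quad\text{for }|x|\le d. \tag{15}$$

Let $E_0$ be the event that $0$ is good. The next construction uses a convex envelope of paraboloids, a device from the extension theory of $C^{1,1}$ functions (Azagra, Le Gruyer and Mudarra (2018)). We restrict the paraboloids to a finite grid in order to limit the information in an evaluation.

**Lemma 3** *For large $d$, one can define on $E_0$ a potential $V$ satisfying (12), with $V(0)=0$ and $\nabla V(0)=0$, such that:*

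- *(i) for each $x$, the pair $(V(x),\nabla V(x))$ belongs to a nonrandom set with at most $e^{d^3}$ elements;*
- *(ii) the function $\tilde f(x)=e^{|x|^2/2-V(x)}$ satisfies $E\big[1_{E_0}\int|f-\tilde f|\gamma\big]\le3/d$.*

Proof: Let $G(x)=H(x)+\eta|x|^2$, and let $\ell_x$ be the affine function tangent to $G$ at $x$. If $x$ is good, then

$$\ell_x(z)\le G(z)\le\ell_x(z)+2\eta|z-x|^2\quad\text{for all }z. \tag{16}$$

In particular $0\le G(z)\le2\eta|z|^2$ on $E_0$.

Let $\Lambda$ be the set of $(a,b)\in R^d\times R$ whose coordinates are multiples of $1/d$ in $[-d^2,d^2]$. Put $P_{a,b}(z)=3\eta|z-a|^2+b$ and

$$S=\{(a,b)\in\Lambda:P_{a,b}\ge G\},\qquad U(z)=\min_{(a,b)\in\mathrm{conv}\,S}P_{a,b}(z).$$

Note that $(0,0)\in S$. Define $V(z)=(1/2-\eta)|z|^2+U(z)$.

The function $U$ is convex, since $P_{a,b}(z)$ is jointly convex in $(z,a,b)$. The function $U-3\eta|z|^2$ is a minimum of affine functions, and so is concave. Hence $(1-2\eta)I\le\nabla^2V\le(1+4\eta)I$. Moreover $\nabla U(z)=6\eta(z-a)$ for any minimizing $(a,b)$, because $P_{a,b}$ touches $U$ from above at $z$.

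By Carathéodory's theorem, a minimizer lies in the convex hull of $d+2$ points of $S$. Given $z$ and these points, we recover $U(z)$ and $\nabla U(z)$ by minimizing over their hull. The number of possible pairs is thus at most $(2d^3+1)^{(d+1)(d+2)}\le e^{d^3}$. This proves (i).

Let $\ell(z)=\theta\cdot z+\theta_0$ be affine. The condition $P_{a,b}\ge\ell$ reads $b-\theta\cdot a\ge\theta_0+|\theta|^2/(12\eta)$, and is preserved by convex combinations of the pairs $(a,b)$. So $\ell\le G$ implies $\ell\le U$. In particular $U\ge0$, whence $U(0)=0$ and $\nabla U(0)=0$. By (16), also $U(x)\ge G(x)$ at good points.

For the opposite bound, let $x$ be good. From $G(x)\ge0$ and $\ell_x(z)\le2\eta|z|^2$, used with $|z-x|=|x|$, we get $|\nabla G(x)|\le8\eta|x|$. Round $a_0=x-\nabla G(x)/(6\eta)$ to the nearest grid point $a$, so that $|a-a_0|^2\le1/(4d)$. Choose a multiple $b$ of $1/d$ with

$$1/d\le P_{a,b}(x)-G(x)\le2/d.$$

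Then $|a|\le3d$ and $|b|\le14\eta d^2+1$, so $(a,b)\in\Lambda$. By (16), for all $z$,

$$P_{a,b}(z)-G(z)\ge1/d+6\eta(a_0-a)\cdot(z-x)+\eta|z-x|^2\ge1/d-9\eta|a-a_0|^2>0 .$$

Thus $(a,b)\in S$, and $U(x)\le G(x)+2/d$.

We have $f=e^{\eta|x|^2-G}$ and $\tilde f=e^{\eta|x|^2-U}$. So on $E_0$, $|f-\tilde f|\le2f/d$ at good points, and $|f-\tilde f|\le e^{\eta|x|^2}$ everywhere. By (15), the expectation in (ii) is at most

$$2/d+e^{-d}(1-2\eta)^{-d/2}+\int_{|x|>d}e^{\eta|x|^2}\gamma\le3/d .\qquad\bullet$$

**Lemma 4** *For every finite nonrandom collection $\mathcal A$ of measurable sets,*

$$E\max_{A\in\mathcal A}\Big|\int_A(f-1)\gamma\Big|\le3\big(d^{-k-5}\log(2|\mathcal A|)\big)^{1/2}.$$

Proof: Collect $g_m,\ldots,g_{32m}$ in one standard normal vector $g$, and write $\lambda\xi_m(y)=g\cdot\Phi(x)$. The function $F_A(g)=\int_Af\gamma$ has mean $\gamma(A)$ and gradient $-\int_Af\Phi\gamma$. Put $\sigma(x,x')=\Phi(x)\cdot\Phi(x')$. For all $A$,

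$$|\nabla F_A(g)|^2\le\Gamma(g):=\iint f(x)f(x')|\sigma(x,x')|\gamma(x)\gamma(x')\,dx\,dx' .$$

Let $\rho$ be the cosine of the angle between $x$ and $x'$. Then

$$|\sigma(x,x')|\le\lambda^2e^{-(|y|^2+|y'|^2)/2}\sum_{j\ge m}(|y||y'||\rho|)^j/j!\le\lambda^2|\rho|^m .$$

Under $\gamma\times\gamma$, the even moments of $\rho$ are at most those of a $N(0,1/d)$ variable. Also $Ef(x)f(x')=e^{\sigma(x,x')}$ and $\lambda^2\le d/8$. The Cauchy–Schwarz inequality now gives

$$E\Gamma\le\lambda^2E\big[|\rho|^me^{\lambda^2\rho^2}\big]\le\lambda^2(2m/d)^{m/2}(1-4\lambda^2/d)^{-1/4}\le d^{1-m/4}=d^{-k-5}.$$

We finish with the rotation argument of Maurey and Pisier (Pisier (1986)). Let $g'$ be an independent copy of $g$, and put $g_t=g\sin t+g'\cos t$. This path goes from $g'$ to $g$ in time less than 2. For each $t$, the vectors $g_t$ and $\dot g_t$ are independent and standard normal. By Jensen's inequality and the usual bound for a maximum of Gaussian variables,

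$$\begin{aligned}E\max_A|F_A(g)-\gamma(A)|&\le E\max_A|F_A(g)-F_A(g')|\\&\le\int E\max_A|\nabla F_A(g_t)\cdot\dot g_t|\,dt\le2\sqrt{2\log(2|\mathcal A|)\,E\Gamma}.\qquad\bullet\end{aligned}$$

Proof of theorem 3: Let $\pi\propto e^{-V}$ be the random target of lemma 3, with $\pi=\gamma$ outside $E_0$. Put $M=e^{\lambda^2/32}$. Since $m\le28k$, we have $M\ge M_k$ for a suitable $c_1$.

Condition on the randomization of the scheme. By lemma 3 (i), its output on $E_0$ belongs to a family $\mathcal F$ of at most $\exp(d^{k+3})$ densities, which does not depend on $g$. For $p\in\mathcal F$ let $A_p=\{p>M\gamma\}$, so that $\gamma(A_p)\le1/M$. Let $\mathcal A$ consist of these sets and $R^d$, and let $D$ be the maximum in lemma 4. Then $ED\le5/d$.

On $E_0$, the density $\pi$ is the normalization of $\tilde f\gamma$. Hence $\int|\pi-f\gamma|\le D+2\int|f-\tilde f|\gamma$. Splitting the overlap over $A_p$ and its complement, we get on $E_0$

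$$\max_{p\in\mathcal F}O_M(\pi,p)\le2D+2\int|f-\tilde f|\gamma+1/M+\int\min(f,M^2)\gamma. \tag{17}$$

It remains to bound the last term. If $d/2\le|x|^2\le2d$, then $4m\le|y|^2\le16m$. The ratio $v(x)/\lambda^2$ is the probability that a Poisson variable with mean $|y|^2$ lies in $[m,32m]$. By Chebyshev's inequality it is at least $1/2$. For such $x$,

$$E\min(f(x),M^2)\le M\,E\sqrt{f(x)}=Me^{-v(x)/8}\le1/M .$$

The remaining $x$ have exponentially small $\gamma$-measure, and $P(E_0^c)\le e^{-d}$. Taking expectations in (17) gives $EO_M(\pi,p)\le2/M+17/d$ for large $d$.

This bound survives averaging over the randomization of the scheme. It therefore holds for at least one realization of $\pi$, and (13) follows. •

Only the size of $\mathcal F$ was used in (17). So the same bound holds for the best member of any family of proposals indexed by $d^k$ bits, even if that member is chosen with full knowledge of $\pi$.

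### 4.2 The number of updates

We now hide a sequence of directions in the target, so that each batch reveals only one. The idea goes back to Nemirovski (1994); for lower bounds on parallel log-concave sampling, see Dogariu (2026). We use the standard estimate

$$P(u\cdot x\ge t|x|)\le e^{-qt^2/2},\qquad t>0,\ x\ne0, \tag{18}$$

for $u$ uniform on the unit sphere of a subspace of dimension $q$.

**Theorem 4** *Suppose that $B=\eta^{2r+2}d\ge d^{1/3}$ and $Q,n\le e^{B/1152}$. For every scheme with $Q$ evaluations and $r$ updates there is a $\pi\in\mathcal C$ with $EO_n(\pi,p)\le o(1)$. The bound tends to zero as $d\to\infty$, uniformly in $r$, $Q$, $n$ and the scheme.*

Proof: The assumption implies $r+1\le\log d$. Let $u_1,\ldots,u_{r+1}$ be a uniformly random orthonormal system, and put $b_i=\eta^i\sqrt d$. Fix smooth functions as follows:

- $\alpha$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$;
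- $\beta$ has compact support, and $\beta(t)=t$ on $[-1,1]$;
- $\chi$ equals $1$ on $[1/2,2]$ and $0$ outside $[1/4,3]$.

For $s=(s_1,\ldots,s_{r+1})$, with the convention $s_0=b_0$, define

$$\Psi(s)=\sum_{i=0}^rb_i^2\,\alpha(s_i/b_i)\,\beta(s_{i+1}/b_i). \tag{19}$$

Then $|\Psi|\le Cd$ and $|\nabla\Psi|\le C\sqrt d$, and $\nabla^2\Psi$ is tridiagonal with bounded entries. With $s_i(x)=u_i\cdot x$, the potential

$$V(x)=|x|^2/2-\eta\,\chi(|x|/\sqrt d)\,\Psi(s(x))$$

therefore satisfies (12), and equals $|x|^2/2$ near the origin. Let

$$A_i=\{x:|x|\le3\sqrt d,\ u_i\cdot x\ge b_i/4\}.$$

We first show that $\pi(A_{r+1})\to1$. Let $\pi^\circ$ be the density obtained on replacing $\chi$ by 1. Both $\pi$ and $\pi^\circ$ are at most $e^{C\eta d}\gamma$. For small $\eta$, both thus give exponentially small mass to the complement of the shell $\sqrt d/2\le|x|\le2\sqrt d$. They are proportional on the shell, so it suffices to consider $\pi^\circ$.

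Under $\pi^\circ$, the vector $s$ has potential $|s|^2/2-\eta\Psi(s)$, with Hessian at least $I/2$. Near $s^*=(b_1,\ldots,b_{r+1})$ we have $\Psi(s)=\sum_ib_is_{i+1}$, so $s^*$ is the mode. Integration by parts gives $E|s-s^*|^2\le2(r+1)$. Hence

$$\pi^\circ(s_{r+1}<b_{r+1}/4)\le4(r+1)/B\to0.$$

Now consider an auxiliary run of the scheme, in which batch $l$ is answered using only the terms $i<l$ of (19). We may assume that the scheme is defined, and respects its budget, for all sequences of answers. Given its randomization, the points of batch $l$ depend only on $u_1,\ldots,u_{l-1}$. By (18) with $q\ge d/2$, any one of them lies in a given $A_i$, $i\ge l$, with probability at most $\tau=e^{-B/576}$.

For $i\ge1$, term $i$ contributes nothing to $V$ or $\nabla V$ outside $A_i$. So the auxiliary run equals the true run except with probability $Qr\tau$. Its output $p'$ depends only on $u_1,\ldots,u_r$, so $Ep'(A_{r+1})\le\tau$. Since $O_n(\pi,p')\le\pi(A_{r+1}^c)+np'(A_{r+1})$,

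$$EO_n(\pi,p)\le o(1)+(Qr+n)\tau\le o(1)+(r+1)\sqrt\tau=o(1).$$

Some realization of $u_1,\ldots,u_{r+1}$ attains this bound. •

### 4.3 Rejection sampling

Rejection sampling must also cover regions of very small probability, and these are easier to hide.

**Theorem 5** *For large $d$ and every scheme with at most $e^{d/9}$ evaluations, there is a $\pi\in\mathcal C$ with $P(w^*\ge e^{\eta d/32}/16)>1/2$.*

Proof: Let $u$ be a uniform unit vector. Put $\psi(x)=(u\cdot x-|x|/2)_+^2$ and $V=|x|^2/2-\eta\psi$. Direct differentiation gives $-5I\le\nabla^2\psi\le5I$, so (12) holds.

Let $p'$ be the output of the scheme when the target is $\gamma$; it is independent of $u$. By (18), $p=p'$ except with probability $e^{d/9-d/8}$.

Radius and direction are independent under $\gamma$, and $\psi\le|x|^2/4$. So

$$\int e^{\eta\psi}\gamma\le1+e^{-d/8}(1-\eta/2)^{-d/2}\le2.$$

Let $A=\{x:u\cdot x\ge3|x|/4,\ |x|^2\ge d/2\}$, and let $\theta$ be the probability that a given coordinate of $u$ is at least $3/4$. Then $\gamma(A)\ge\theta/2$, and $\psi\ge d/32$ on $A$. Hence $\pi(A)\ge\theta e^{\eta d/32}/4$.

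On the other hand $Ep'(A)\le\theta$, so $p'(A)\le4\theta$ with probability at least $3/4$. Since $w^*\ge\pi(A)/p(A)$, the result follows by averaging over $u$. •

## 5 The optimal cost, and continued adaptation

Proof of theorem 1: Suppose a scheme has $E\,KL(\pi|p)\le D$ for all $\pi\in\mathcal C$. In (5), take $\log M=8(D+1)/\varepsilon$ and $n=\lceil16M/\varepsilon^2\rceil+1$. The scheme is then $n$-accurate, with $\log n\le C(D+1)$. Put $r_0=\lceil K^2\log d\rceil$, which is at most $d$ for large $d$.

(i) The upper bound follows from theorem 2 with $m=k-3$ and $r_0$ updates. For the lower bound, choose $c\le1/56$ so small that $k\le c\sqrt d$ implies $2/M_k<(1-\varepsilon)/2$. For large $d$, theorem 3 and proposition 1 then show that (4) fails for all $n\le M_k$.

(ii) The upper bound follows from theorem 2 with $m=\lceil(d/\log d)^{1/3}\rceil$ and $\min(r,r_0)$ updates. For the lower bound, take $k=\lfloor(d/\log d)^{1/3}\rfloor$ in (i). An $n$-accurate scheme must have $Q>d^k$ or $n\ge n_k$, so $\log N_r\ge c\,a(d)$.

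If $\eta^{2r+2}d\ge d^{1/3}$, theorem 4 and proposition 1 also give $\log N_r\ge\eta^{2r+2}d/1152$. Otherwise this last quantity is less than $a(d)$. In both cases the stated bound follows.

(iii) The lower bound is theorem 5. For the upper bound take $p=\gamma$. Since $|x|^2/2\le V\le K|x|^2/2$, we have $w^*\le K^{d/2}$. •

Theorem 1 separates adaptation from sampling. For the methods of example 2, the obstacle remains when the proposal is changed at every step.

**Corollary 1** *Let $d$, $k$ and $M_k$ be as in theorem 3, and let $n\le M_k$. Suppose a procedure making at most $d^k$ evaluations produces $p_1,Y^1,\ldots,p_n,Y^n$, where $Y^i$ has density $p_i$ given the past. Let $W^i\ge0$ be weights with*

$$E(W^i\,|\,p_i,Y^i)=\kappa\,\pi(Y^i)/p_i(Y^i),$$

*where the constant $\kappa>0$ may depend on $\pi$. Then for some $\pi\in\mathcal C$,*

$$P\Big(\sum_{i=1}^nW^i\ge\kappa n/2\Big)\le4/M_k+34/d .$$

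Proof: The mixture $\bar p=n^{-1}\sum_ip_i$ is the output of a scheme with $d^k$ evaluations. The function $\min(1,\cdot)$ is subadditive and concave on $[0,\infty)$. So the probability is at most

$$2\sum_iE\min\big(1,W^i/(\kappa n)\big)\le2\sum_iE\int\min(p_i,\pi/n)\le2EO_n(\pi,\bar p).$$

Now apply theorem 3. •

For instance, consider the adaptive importance sampling estimate $n^{-1}\sum_ie^{-V(Y^i)}/p_i(Y^i)$ of the normalizing constant. If it uses fewer than $e^{c\,a(d)}$ evaluations in all, then for some targets in $\mathcal C$ it is below half the true value with probability tending to one.

## 6 Concluding remarks

The lower bounds count only evaluations, so they also bound running time. They cover screening by any surrogate built from evaluations, since work on the surrogate is free in our model. The upper bound concerns evaluations only. The projections and the final choice of $p$ in section 3 are optimization problems over function classes, and we do not claim that they can be solved efficiently.

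The results are for the worst case, with $K$ and $\varepsilon$ fixed. Targets with known structure may admit far better proposals, and we have not sought the best dependence on $K$ or $\varepsilon$. Our upper bounds control the error after finitely many steps, and not the asymptotic variance.

Finally, the lower bounds concern proposals for the whole vector, weighted by the ratio $\pi/p$. They do not apply to annealed methods with weights on an extended space, or to independent proposals for small blocks within a Gibbs sampler. Gåsemyr (2002) recommends the latter when the joint distribution is too complex to approximate. Theorem 1 shows that this situation arises already for targets whose condition number is any fixed number above one.
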